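# On the Price of Universal Storage Allocations of Large Files under Scaled Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** The allocation of coded chunks that maximizes the service rate of a large file depends on how likely each storage node is to be accessed. This probability may be unknown when the file is stored. We ask how close one fixed allocation can come to the optimum for all access probabilities at once, and call the smallest achievable worst-case ratio the *price of universality*. We assume scaled exponential service, fixed-size or probabilistic access, and arbitrary real chunk sizes. For $N$ nodes, an integer storage budget of $m\ge2$ files, and large $n=N/m$, the price is of order $n/m^2+n^{1/3}(\ln\ln n)^{2/3}$. We find its exact asymptotics when both $m$ and $n$ grow. In that limit the best quasi-uniform allocation pays $(1+o(1))n$, and the minimum is attained by a non-uniform allocation. If a small fraction $\xi$ of extra storage is allowed, and $m$ and $n$ are large enough in terms of $\xi$, the price is asymptotic to $0.331\ldots\,\xi^{-1}\ln\ln(1/\xi)$.

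## I. INTRODUCTION

A distributed storage system (DSS) protects a file by encoding it and placing the coded chunks on several nodes. A user reaches only some of the nodes, and the sizes of the chunks determine whether the file can be recovered and how quickly. These sizes are fixed when the file is written, but the availability of the nodes changes over time and from user to user. This paper studies allocations that are chosen without knowing that availability.

Most work on allocations seeks the largest probability of recovery under a known access model [1], [2]. That problem is tied to questions of Erdős and Samuels [3], and the conjecture of Samuels was recently proved [4]. The service rate was introduced as an objective by Noori, Soljanin and Ardakani [5]. They considered small files, whose download time does not depend on the chunk size. They showed that replication is the best quasi-uniform allocation for every access parameter, so the designer does not need to know this parameter.

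Peng and Soljanin [6] found that this universality is lost for large files, whose download time scales with the chunk size. Replication is best when nodes are rarely accessed, and wider spreading is better when they are accessed often. The journal version by Peng, Noori and Soljanin [7] gives conditions for each case. These papers treat quasi-uniform allocations with a known access parameter.

We ask how much universality is lost. That is, what fraction of the optimal service rate can a single allocation guarantee for every access parameter? To our knowledge this question has not been considered. The bounds in [6] show that replication is within a factor $N/m$ of every quasi-uniform allocation. We show that no quasi-uniform allocation does asymptotically better when $m$ and $N/m$ are large. A suitable non-uniform allocation, however, reduces the factor to about the cube root of $N/m$ once $m$ exceeds roughly $N^{1/4}$. We prove matching converses, including the leading constants.

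Our allocation combines many small equal chunks with a few large chunks of decreasing sizes. Hedging over scales is a familiar response to an unknown parameter, as in the broadcast approach to fading channels [8] and in universal restart strategies [9]. Here the scales have to cooperate: a large chunk supplies the part of the file that the small chunks are missing. Two other ideas that we borrow are bounding a completion time through the expected amount of delivered data, as in coded computing [10], and the "new better than used" property of systems with exponential components [11].

Sec. II gives the model and previews the results. Sec. III bounds the service rate of arbitrary allocations for a known access parameter. Sec. IV constructs the universal allocations and proves that they are asymptotically optimal.

## II. SYSTEM MODEL

### A. Storage Model

A file of unit size is MDS encoded, so that any coded data of total size 1 recovers it. An *allocation* is a vector $x\in[0,1]^N$, where $x_i$ is the amount stored on node $i$. Since the file has many blocks, we allow real $x_i$, as in [1]. For a vector $y$ and a set $A$ of nodes, we write $y(A)=\sum_{i\in A}y_i$, and $|y|$ for the sum over all nodes.

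The budget is $|x|\le m$, where $m$ is an integer with $2\le m\le N$. We put
$$n=N/m .$$
For an integer $1\le\alpha\le n$, the $\alpha$ *quasi-uniform* allocation stores $1/\alpha$ on each of $\alpha m$ nodes. The case $\alpha=1$ is replication, or minimal spreading.

### B. Data Access and Delivery Models

A request reaches a random set $\mathcal A$ of nodes.

*Fixed-size access:* $\mathcal A$ is a uniformly random $r$-subset, and we set $q=r/N$. The admissible values of $q$ are $1/N,2/N,\dots,1$.

*Probabilistic access:* each node belongs to $\mathcal A$ independently with probability $q=1-p$. Every $q\in(0,1]$ is admissible.

All our results hold in each of the two models. We write $\lambda=mq$ for the expected amount of accessed data when the whole budget is used. Admissible values of $\lambda$ are at most $1/n$ apart.

We need some standard estimates. Let $y\in[0,b]^N$, $Y=y(\mathcal A)$ and $v=q\sum_i y_i^2$. In both models the access indicators are negatively associated [12]. Hence:

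- $\operatorname{Var}Y\le v$, and $P(i,j\in\mathcal A)\le q^2$ for $i\ne j$;
- $P(i\in\mathcal A,\ Y\ge u)\le qP(Y\ge u)$ if $y_i=0$;
- $Ee^{sY}\le\prod_i\big(1+q(e^{sy_i}-1)\big)$ for $s\ge0$.

The last property gives the Bernstein and Chernoff bounds: for $u>0$,
$$P(Y\ge EY+u)\le \exp\Big(-\frac{u^2}{2v+2bu/3}\Big),\qquad P(Y\ge u)\le\Big(\frac{e\,EY}{u}\Big)^{u/b}.\tag{1}$$

Let $Q$ be the standard Gaussian tail function. Put $\sigma^2=q(1-q)\sum_i(y_i-\bar y)^2$, where $\bar y=0$ for probabilistic access and $\bar y=|y|/N$ for fixed-size access. The Berry–Esseen theorem, and Höglund's version of it for sampling without replacement [13], give
$$\sup_{u}\big|P(Y\ge EY+u)-Q(u/\sigma)\big|\le Cb/\sigma\tag{2}$$
with an absolute constant $C$. We have $\sigma^2\le v$ and $\operatorname{Var}Y\le2\sigma^2$. Use (2) when $\sigma\ge b^{1/3}u^{2/3}$, and Chebyshev's inequality otherwise. This gives, for $u>0$ and a possibly larger $C$,
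$$P(Y\ge EY+u)\le Q(u/\sqrt v)+C(b/u)^{2/3}.\tag{3}$$

### C. Service Model

We use the scaled exponential service of [6], with the time unit chosen so that $\mu=1$. Node $i$ delivers its chunk after an exponential time $\tau_i$ of mean $x_i$, independently of everything else. Only complete chunks count.

For a set $A$, let $T_A$ be the first time at which the nodes of $A$ have delivered a total of at least 1. Put $R(A)=1/ET_A$, with $R(A)=0$ if $x(A)<1$. Adding nodes to $A$ cannot decrease $R(A)$. The DSS service rate is
$$\mu_s(x,q)=E\,R(\mathcal A).$$
For quasi-uniform allocations this is the definition in [6]. If $\varphi\ge\alpha$ nonempty nodes are accessed, then $R=\alpha/(H_\varphi-H_{\varphi-\alpha})$, where $H_j$ is the $j$-th harmonic number. In particular, replication has service rate $\lambda$.

Let $\mu^*(q)$ be the supremum of $\mu_s(x,q)$ over all allocations with $|x|\le m$. Let $\mu^{\rm qu}(q)$ be the maximum over quasi-uniform allocations. The *price* of an allocation $x$ is
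$$\sup_{q\text{ admissible}}\ \frac{\mu^*(q)}{\mu_s(x,q)} .$$
The *price of universality* $\Pi(N,m)$ is the infimum of the price over $|x|\le m$. We write $\Pi_\xi(N,m)$ for the infimum over $|x|\le(1+\xi)m$, where the benchmark $\mu^*$ still has budget $m$.

### D. Preview of the Results and Future Work

The constant that governs our results is
$$c=\max_{z>0}z^2Q(z)=0.1657\ldots,$$
attained at $z_*\approx1.19$. Put $\ell=\ln\ln n$. As $m,n\to\infty$, Theorem 2 shows that
$$\Pi(N,m)\sim\begin{cases}\dfrac{n}{c\,m^2}&\text{if } m^4\ell/N\to0,\\[2ex] (4c\,n\,\ell^2)^{1/3}&\text{if } m^4\ell/N\to\infty,\end{cases}$$
and it also covers the transition between these regimes. Theorem 3 treats extra storage. All our converses are proved against $\mu^{\rm qu}$, so the asymptotics are the same if the benchmark is restricted to quasi-uniform allocations.

The answer comes from two competing requirements. To be within a factor $\Pi$ of the optimum for all $\lambda<1$, an allocation must put a fraction $\delta\approx1/m+2c\ell/\Pi$ of its budget into large chunks. Large chunks are slow, and diverting this fraction to them costs a factor $n\delta^2/c$ just above $\lambda=1$.

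For fixed $m$ we determine only the order of the price. Its constant in that case, and the shifted exponential model of [6], are left for future work.

## III. SYSTEM PERFORMANCE ANALYSIS

### A. A Given Set of Accessed Nodes

For $t>0$ define
$$y_i=x_i(1-e^{-t/x_i}),\qquad d_i=x_ie^{-t/x_i},$$
with $y_i=d_i=0$ for empty nodes. These are the expected delivered and undelivered amounts of node $i$ at time $t$. Note that $y_i\le\min(x_i,t)$.

**Claim 1.** *For every allocation and every set $A$:*

1. *$R(A)\le|A|$.*
2. *$R(A)\le R(A\setminus B)+\sum_{i\in A\cap B}1/x_i$ for every set $B$ of nonempty nodes.*
3. *If $\eta>0$ and $R(A)>(1+\eta)/t$, then $y(A)+\sqrt{t\,d(A)/\eta}\ge1$.*

*Proof.* We may assume $R(A)>0$.

1) For a nonempty node $i$, the process $x_i\mathbf 1\{\tau_i\le t\}-\min(\tau_i,t)$ is a martingale. Stopping at $T_A$ gives
$$1\le\sum_{i\in A}x_iP(\tau_i\le T_A)=\sum_{i\in A}E\min(\tau_i,T_A)\le|A|\,ET_A .$$

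2) It suffices to remove one node $i$. Put $T'=T_{A\setminus\{i\}}$ and $M=E\min(T',\tau_i)$, so that $M\le ET_A$. If $T'=\infty$, then $M=x_i$ and we are done.

Otherwise $P(\tau_i<T')=M/x_i$. On the event $\tau_i<T'$, the conditional mean of $T'-\tau_i$ is at most $ET'$. Indeed, the unfinished nodes are memoryless, and restarting the finished ones can only delay completion. Thus $ET'\le M+(M/x_i)ET'$, which is $1/M\le1/ET'+1/x_i$.

3) By Markov's inequality, $P(T_A\le t)>\eta/(1+\eta)$. The amount delivered by time $t$ has mean $y(A)$ and variance $V=\sum_{i\in A}y_id_i\le t\,d(A)$. If $g=1-y(A)>0$, Cantelli's inequality gives $V/(V+g^2)>\eta/(1+\eta)$. Hence $g^2<V/\eta$. ∎

### B. Arbitrary Allocations Below the Recovery Threshold

The next claim holds for every $N$ and every budget.

**Claim 2.** *There is a nonincreasing function $F:(0,1]\to(0,\infty)$ with*
$$F(\epsilon)\sim\frac{c}{\epsilon^2\ln(1/\epsilon)}\qquad(\epsilon\to0)$$
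*such that, whenever $w:=q|x|\le1-\epsilon$,*
$$\mu_s(x,q)\le wF(\epsilon)\tag{4}$$
*and*
$$P(R(\mathcal A)>s)\le7e^{-\epsilon^2s/20}\quad\text{for all }s>0.\tag{5}$$

*Proof.* Write $P(s)=P(R(\mathcal A)>s)$, so that $\mu_s=\int_0^\infty P(s)\,ds$.

1) *Crude bounds.* Apply Claim 1(3) with $\eta=1$ and $t=2/s$, and use $d\le x$. If $R(\mathcal A)>s$, then
$$y(\mathcal A)\ge1-\epsilon/2\quad\text{or}\quad x(\mathcal A)\ge\epsilon^2s/8 .$$
The first event has probability at most $e^{-\epsilon^2s/20}$, by (1) with $b=t$ and $v\le t$. The second has probability at most $6e^{-\epsilon^2s/8}$, since $Ee^{x(\mathcal A)}\le e^{e-1}<6$. This proves (5), and so $\mu_s\le140/\epsilon^2$.

Now suppose $w\le1/20$. In the same way, $R(\mathcal A)>s$ implies $y(\mathcal A)\ge1/2$ or $x(\mathcal A)\ge s/8$. By Markov's inequality and (1), the first event has probability at most $\min\{2w,(2ew)^{s/4}\}$. Integrating over $s$ gives $\mu_s\le8w+8ew+8w\le38w$.

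Let $F_0(\epsilon)$ be the supremum of $\mu_s/w$ over all systems with $0<w\le1-\epsilon$, and put $F_0(1)=0$. Then $F_0$ is nonincreasing and $F_0(\epsilon)\le2800/\epsilon^2$. We take
$$F(\epsilon)=\max\Big\{F_0(\epsilon),\ \frac{c}{\epsilon^2\ln(e/\epsilon)}\Big\}.$$
Put $L=\ln(1/\epsilon)$. Systems with $w\le1-\sqrt\epsilon$ have $\mu_s/w\le2800/\epsilon$. It therefore remains to prove
$$\mu_s\le\frac{c+o(1)}{\epsilon^2L}\qquad\text{uniformly for }1-\sqrt\epsilon\le w\le1-\epsilon.\tag{6}$$

2) *Reduction to a Gaussian integral.* Call a term negligible if it is $o(1/(\epsilon^2L))$. By (5) and the bound $P(s)\le1$, the integral of $P(s)$ outside
$$I=\big[1/(\epsilon^2L^2),\ 40L/\epsilon^2\big]$$
is negligible. For $s\in I$ take $\eta=1/L$ and $t=(1+\eta)/s$. Then $t\le2\epsilon^2L^2$. Define
$$D(t)=E\,d(\mathcal A),\qquad g_t=\epsilon+D(t),\qquad v_t=q\sum_iy_i^2\le t .$$
We have $Ey(\mathcal A)=w-D(t)\le1-g_t$. By Claim 1(3), $R(\mathcal A)>s$ implies
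$$d(\mathcal A)\ge\frac{g_t^2}{L^3t}\quad\text{or}\quad y(\mathcal A)\ge Ey(\mathcal A)+(1-\eta)g_t .$$
By Markov's inequality, the first event has probability at most $L^3t/\epsilon\le2\epsilon L^5$. Applying (3) to the second, we obtain
$$P(s)\le Q\big((1-\eta)g_t/\sqrt{v_t}\big)+O(\sqrt\epsilon).\tag{7}$$
The error term has a negligible integral over $I$.

3) *The Gaussian integral.* The function $D$ decreases continuously from $w$ to $0$. Let $t_0$ satisfy $D(t_0)=\epsilon L^2$. If $t\le t_0$, the argument of $Q$ in (7) is at least $L/3$, so these values of $s$ contribute negligibly.

The remaining values of $s$ lie in an interval of length $(1+\eta)/t_0$. Put $L'=\ln\big(1/(\epsilon L^8)\big)\sim L$ and $h=t_0/L'$. Chunks larger than $h$ carry little data:
$$q\sum_{i:\,x_i>h}x_i\le e^{t_0/h}D(t_0)=L^{-6}.$$
Since $y_i^2\le x_i\min(x_i,t)$, it follows that $v_t\le h+2\epsilon^2L^{-4}$ for all $s\in I$.

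If $h\le\epsilon^2L^{-3}$, the argument of $Q$ is at least $L^{3/2}/4$, and the contribution is again negligible. Otherwise $v_t\le(1+2\eta)h$. With $z=(1-\eta)\epsilon/\sqrt{(1+2\eta)h}$, the contribution is then at most
$$\frac{1+\eta}{hL'}\,Q(z)=(1+o(1))\frac{z^2Q(z)}{\epsilon^2L}\le\frac{c+o(1)}{\epsilon^2L}.$$
This proves (6). ∎

### C. Arbitrary Allocations Above the Recovery Threshold

For $\nu>1$ define
$$G(\nu)=1\Big/\ln\frac{\nu}{\nu-1}.$$
This function is increasing and satisfies $G(\nu)\ge\nu-1$. Concavity of the logarithm gives
$$G(1+\kappa u)\ge\kappa\,G(1+u)\qquad(0<\kappa\le1,\ u>0).\tag{8}$$

**Claim 3.** *We always have $\mu^*(q)\le\lambda n$. Moreover, as $n\to\infty$,*
$$\mu^*(q)\le(1+o(1))\,nG(\nu)$$
*uniformly over $1+n^{-2/5}\le\nu\le2$ and $\lambda\le\nu$.*

*Proof.* The first bound follows from Claim 1(1), since $E|\mathcal A|=\lambda n$.

For the second, fix $\eta\in(0,1)$, and put $\Lambda=1/G(\nu)$ and $t=(1-\eta)\Lambda/n$. The map $x\mapsto x(1-e^{-t/x})$ is increasing and concave, and the average chunk size is at most $1/n$. Therefore
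$$Ey(\mathcal A)\le\nu(1-e^{-tn})=1-u,\qquad u=(\nu-1)(e^{\eta\Lambda}-1)\ge\eta\Lambda(\nu-1).$$
By Claim 1(3), $R(\mathcal A)>(1+\eta)/t$ implies $y(\mathcal A)\ge1-u/2$ or $x(\mathcal A)\ge\eta u^2/(4t)$. By the Chebyshev and Markov inequalities, this has probability at most
$$\frac{8t}{u^2}+\frac{8t}{\eta u^2}=O_\eta(n^{-1/5}).$$
Also $R(\mathcal A)\le|\mathcal A|$ and $E|\mathcal A|^2\le4n^2+2n$. The Cauchy–Schwarz inequality now gives
$$\mu_s\le\frac{1+\eta}{1-\eta}\,nG(\nu)+O_\eta(n^{9/10}).$$
Since $G(\nu)\ge1/\ln(2n)$ and $\eta$ is arbitrary, the claim follows. ∎

### D. Allocations with Equal Chunks

**Claim 4.** *Suppose that $K$ nodes store $1/\alpha$ each, where $\alpha$ is an integer, and that the other nodes are arbitrary. Put $\theta=qK/\alpha$ and let $\alpha\to\infty$.*

1. *If $q\to0$, $K/N\to0$ and $(1-\theta)\sqrt\alpha\to z\in\mathbb R$, then $\mu_s\ge(2Q(z)-o(1))\,\alpha/\ln\alpha$.*
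2. *If $(\theta-1)\sqrt\alpha\to\infty$, then $\mu_s\ge(1-o(1))\,\alpha G(\theta)$.*

*Proof.* Let $\varphi$ be the number of these $K$ nodes that are accessed, so $E\varphi=\alpha\theta$. If $\varphi>\alpha$, then
$$R(\mathcal A)\ge\frac{\alpha}{H_\varphi-H_{\varphi-\alpha}}\ge\alpha G(\varphi/\alpha).$$

1) In (2) we have $b=1$ and $\sigma^2\sim\alpha$. Hence $P(\varphi\ge\alpha+\sqrt\alpha/\ln\alpha)\to Q(z)$. On this event $G(\varphi/\alpha)\ge(2-o(1))/\ln\alpha$.

2) Since $\operatorname{Var}\varphi\le\alpha\theta$, the ratio $(\varphi/\alpha-1)/(\theta-1)$ tends to 1 in probability. Now apply (8). ∎

These claims determine the optimum over all allocations just below the threshold.

**Theorem 1.** *Consider either access model under scaled exponential service. Let $m\to\infty$, and let $\epsilon=1-mq>0$ satisfy $\epsilon\to0$ and $n\epsilon^2\to\infty$. Then*
$$\mu^*(q)\sim\mu^{\rm qu}(q)\sim\frac{c}{\epsilon^2\ln(1/\epsilon)} .$$

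*Proof.* The upper bound is (4). For the lower bound, apply Claim 4(1) to the quasi-uniform allocation with $\alpha=\lceil z_*^2/\epsilon^2\rceil$, and note that $\ln\alpha\sim2\ln(1/\epsilon)$. ∎

Thus quasi-uniform allocations lose nothing asymptotically in this range when $q$ is known. The situation is different when $q$ is unknown.

**Claim 5.** *An allocation with no chunk of size 1 has infinite price, even against $\mu^{\rm qu}$. Hence replication is the only quasi-uniform allocation of finite price. Its price is at most $n$, and is $(1-o(1))n$ as $m,n\to\infty$.*

*Proof.* Without a chunk of size 1, recovery needs at least two nodes. The service rate is then 0 for $r=1$, and is $O(q^2)$ as $q\to0$ under probabilistic access. Replication has service rate $mq$, which proves the first statement.

The bound $n$ follows from Claim 3. At $q=1$, replication has rate $m$, while Claim 4(2) with $\alpha=\lfloor n\rfloor$ gives $\mu^{\rm qu}(1)\ge(1-o(1))\,n(m-1)$. ∎

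## IV. UNIVERSAL STORAGE ALLOCATION ANALYSIS

In this section, $\gamma\in(0,1/4)$ denotes a constant that is sent to zero at the end of each argument.

### A. Ladder Allocations

Our allocations have two parts. The *base* consists of many small equal chunks. The *ladder* consists of a few large chunks, called *rungs*. At $\lambda=1-\epsilon$, the base quickly delivers all but about $\epsilon$ of the file, and any one rung somewhat larger than $\epsilon$ completes the download. We therefore need enough total service speed on the rungs above each size.

Put $\tilde F(u)=F(u/(1+\gamma))$.

**Claim 6.** *For $W>0$ and $0<u_0<1$ there are sizes $1=u_1\ge\dots\ge u_J\ge u_0$ such that*
$$S(u):=\sum_{j\ge1:\,u_j\ge u}\frac1{u_j}\ \ge\ W\tilde F(u)\quad(u_0\le u\le1),\qquad S(u_0)\le W\tilde F(u_0)+\frac1{u_0}.\tag{9}$$
*As $u_0\to0$, uniformly in $W$,*
$$\sum_{j=1}^Ju_j\le(1+o(1))(1+\gamma)^2\big(1+2cW\ln\ln(1/u_0)\big).\tag{10}$$

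*Proof.* 1) *Construction.* Put $u_1=1$, $S_0=0$ and $S_j=1/u_1+\dots+1/u_j$. If $S_j\ge W\tilde F(u_0)$, stop and set $J=j$. Otherwise set
$$u_{j+1}=\sup\{u\in[u_0,1]:\ W\tilde F(u)\ge S_j\}.$$
The sizes are nonincreasing, and the process stops because $S_j\ge j$.

Given $u\in[u_0,1]$, let $j$ be the last index with $u_j\ge u$. Either $j=J$ or $u>u_{j+1}$, and in both cases $S(u)=S_j\ge W\tilde F(u)$. The second part of (9) holds because $S_{J-1}<W\tilde F(u_0)$.

2) *Total size.* We have $\sum_{j\ge1}u_j=\int_0^12uS(u)\,du$. Put $u_{J+1}=0$. For $1\le j\le J$ and $u_{j+1}<u<u_j$,
$$S(u)=S_{j-1}+1/u_j\le W\tilde F(\max\{u,u_0\})+1/u_j .$$
The integral of $2u/u_j$ over this interval is at most 1 for $j=1$, and at most $2(u_j-u_{j+1})$ for $j\ge2$. Thus
$$\sum_{j=1}^Ju_j\le1+2u_2+W\int_0^12u\,\tilde F(\max\{u,u_0\})\,du .$$
By Claim 2, the integral is asymptotic to $(1+\gamma)^2\,2c\ln\ln(1/u_0)$. Finally, $\tilde F(u)=O(u^{-2})$ gives $u_2=O(\sqrt W)$, and $\sqrt W=o\big(1+W\ln\ln(1/u_0)\big)$ by the AM–GM inequality. ∎

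**Claim 7.** *Let $m\to\infty$, $\delta\to0$ and $0<\rho\le\delta$. Take the ladder of Claim 6 with $W=\rho m$ and $u_0=\gamma\delta$, and suppose that its total size is $O(\delta m)$.*

1. *The ladder has $J=o(m)$ rungs.*
2. *Let $x$ consist of the ladder and a base of $K\le2\alpha m$ further nodes storing $1/\alpha$ each. Suppose that $\epsilon=1-\lambda$ satisfies*
$$\epsilon\ge u_0,\qquad\alpha\epsilon^2\to\infty,\qquad qK/\alpha\ge1-(1+\gamma/2)\epsilon .$$
*Then $\mu_s(x,q)\ge(1-o(1))\,\rho\,\mu^*(q)$.*

*Proof.* 1) By the Cauchy–Schwarz inequality and (9),
$$\Big(\frac Jm\Big)^2\le\frac{S(u_0)\sum_{j\ge1}u_j}{m^2}=O\big(\delta^2\tilde F(\gamma\delta)\big)+O(1/m)\to0 .$$

2) Put $u=\min\{1,(1+\gamma)\epsilon\}$. For a rung $j$ with $u_j\ge u$, let $\mathcal E_j$ be the event that $j$ is the only accessed rung and that the accessed base nodes hold at least $1-u$. These events are disjoint.

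Condition on rung $j$ being accessed. The other nodes then follow the same access model on $N-1$ nodes, with a parameter in $[q-1/N,q]$. Another rung is accessed with probability at most $Jq=o(1)$. The accessed base data has mean at least $1-(1+\gamma/2)\epsilon-1/\alpha$ and variance at most $2/\alpha$. By Chebyshev's inequality, it is less than $1-u$ with probability $O(1/(\alpha\epsilon^2))=o(1)$. (If $u=1$ there is nothing to check.) Hence $P(\mathcal E_j)\ge(1-o(1))q$, uniformly in $j$.

On $\mathcal E_j$ it suffices to wait for rung $j$ and for at most $\alpha$ specified base nodes. The mean download time is thus at most $u_j+H_\alpha/\alpha$. This is $(1+o(1))u_j$, because $H_\alpha/\alpha\le2/\sqrt\alpha=o(\epsilon)$. Summing over $j$ and using (9),
$$\mu_s(x,q)\ge(1-o(1))\,qS(u)\ge(1-o(1))\,\rho\lambda F(\epsilon).$$
By (4), $\lambda F(\epsilon)\ge\mu^*(q)$. ∎

### B. Necessary Conditions for a Small Price

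We next show that every good allocation needs both a large amount of data in small chunks and enough data in large chunks.

**Claim 8.** *Let $m\to\infty$ and $\delta\to0$ with $\delta\ge n^{-1/3}$. Let $|x|\le2m$ and $\rho>0$, and suppose that*
$$\mu_s(x,q)\ge\rho\,\mu^{\rm qu}(q)\quad\text{for all admissible }q .$$
*Put $h=\delta^{1/5}$, $B=\{i:x_i\ge h\}$, $\beta_1=x(B)/m$ and $\beta_0=x(B^c)/m$.*

1. *If $\beta_0\le1-\kappa\delta$ for a constant $\kappa>0$, then*
$$\rho\le(1+o(1))\frac{c}{n\kappa^2\delta^2}.$$
2. *If $\beta_0\le1+\delta$ and $\beta_1\le2\delta$, then*
$$\beta_1\ge(1-o(1))\Big(\frac1m+2c\rho\ln\ln\frac1\delta\Big)-o(\delta).$$

*Proof.* 1) Put $L=\ln(1/\delta)$, and choose an admissible $q$ with $\delta/L\le\lambda-1\le\delta/L+1/n$. Claim 4(2) with $\alpha=\lfloor n\rfloor$ gives $\mu^{\rm qu}(q)\ge(1-o(1))\,n/L$.

On the other hand, $q\,x(B^c)\le1-(1-o(1))\kappa\delta$. Apply Claim 1(2), and then (4) to the allocation restricted to $B^c$:
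$$\mu_s(x,q)\le(1+o(1))\frac{c}{\kappa^2\delta^2L}+q\sum_{i\in B}\frac1{x_i}.$$
The last term is at most $q\,x(B)/h^2\le4\delta^{-2/5}$, which is of smaller order. Comparing the two bounds proves part 1.

2) Put $\epsilon_1=h^{1/3}$, and note that $n\epsilon_1^2\to\infty$. For $\epsilon\ge\epsilon_1$ choose an admissible $q$ with $1-\epsilon-1/n\le\lambda\le1-\epsilon$. By Theorem 1 there is a constant $\epsilon_0\in(0,\gamma)$ such that, eventually,
$$\mu^{\rm qu}(q)\ge(1-\gamma)\frac{c}{\epsilon^2\ln(1/\epsilon)}\qquad\text{for all }\epsilon\in[\epsilon_1,\epsilon_0].\tag{11}$$
(Otherwise a diagonal sequence with $\epsilon\to0$ would contradict Theorem 1.) The estimates below are uniform on this interval.

*Small chunks.* Since $\delta=o(\epsilon_1)$, we eventually have $E\,x(\mathcal A\setminus B)\le1-(1-\gamma/2)\epsilon$. Let $\mathcal E$ be the event $x(\mathcal A\setminus B)\ge1-(1-\gamma)\epsilon$. By (1) with $b=h$ and $v\le h$,
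$$P(\mathcal E)\le\pi:=\exp(-\gamma^2h^{-1/3}/12),$$
which is smaller than every power of $\delta$. Outside $\mathcal E$ we have $R(\mathcal A\setminus B)=0$. Combining this with (5), applied with $\epsilon/2$, gives
$$E\,R(\mathcal A\setminus B)\le\int_0^\infty\min\{\pi,\,7e^{-\epsilon^2s/80}\}\,ds\le\frac{160\sqrt{7\pi}}{\epsilon^2}=o(\delta).$$
By Claim 1(2),
$$\mu_s(x,q)\le o(\delta)+\sum_{i\in B}\frac{P(i\in\mathcal A,\ R(\mathcal A)>0)}{x_i}.$$

*Large chunks.* Let $i\in B$ have $x_i\le(1-\gamma)\epsilon$. If $i$ is accessed and the file is recovered, then either $\mathcal E$ occurs or another node of $B$ is accessed. The probability in the sum is therefore at most $q(\pi+q|B|)$. Since $q|B|\le\beta_1/h\le2\delta^{4/5}$, all such nodes together contribute at most
$$\frac{q|B|}{h}\,(\pi+q|B|)=O(\delta^{7/5})=o(\delta).$$
For the other nodes of $B$ we bound the probability by $q\le1/m$. With (11), we obtain
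$$(1-\gamma)\frac{c\rho}{\epsilon^2\ln(1/\epsilon)}\le\frac1m\sum_{i\in B}\frac{\mathbf 1\{x_i>(1-\gamma)\epsilon\}}{x_i}+o(\delta).\tag{12}$$

*Integration over scales.* Multiply (12) by $2\epsilon$ and integrate over $[\epsilon_1,\epsilon_0]$. The left side becomes $(1-\gamma-o(1))\,2c\rho\ln\ln(1/\delta)$. On the right, node $i$ contributes at most $x_i/((1-\gamma)^2m)$. By Claim 5 some node stores a full copy, and this node contributes at most $\epsilon_0^2/m\le\gamma/m$. Hence
$$(1-\gamma-o(1))\,2c\rho\ln\ln\frac1\delta\le\frac{\beta_1-1/m}{(1-\gamma)^2}+\frac\gamma m+o(\delta).$$
Since $\gamma$ is arbitrary, part 2 follows. ∎

### C. The Price of Universality

**Theorem 2.** *Consider either access model under scaled exponential service.*

*(a) Let $m\to\infty$ and $n=N/m\to\infty$, at any relative speeds, and put $\ell=\ln\ln n$. Then $\Pi(N,m)\sim\Pi_0$, where $\Pi_0$ is the unique positive solution of*
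$$c\,\Pi_0=n\Big(\frac1m+\frac{2c\,\ell}{\Pi_0}\Big)^2.\tag{13}$$

*(b) For all $N\ge m\ge2$, the price $\Pi(N,m)$ is within absolute constant factors of*
$$\frac n{m^2}+n^{1/3}\big(\ln\ln(n+15)\big)^{2/3}.$$

*Proof.* For (a), put $\rho=1/\Pi_0$ and $\delta=1/m+2c\ell\rho$. Then (13) reads
$$n\delta^2\rho=c.\tag{14}$$
Dropping the term $1/m$ in (13) gives $\Pi_0^3\ge4cn\ell^2$, so $\delta\to0$. Also $n\delta^3=c\delta/\rho\ge2c^2\ell$. Thus $\delta\ge n^{-1/3}$ and $\rho\le\delta$ for large $n$.

1) *Achievability.* Take the ladder with $W=\rho m$ and $u_0=\gamma\delta$. Eventually $\ln\ln(1/u_0)\le\ell$. By (10), the ladder then has total size at most $\delta'm$, where $\delta'=(1+\gamma)^3\delta$. Add a base with
$$\alpha=\lceil z_*^2/\delta'^2\rceil,\qquad K=\lfloor(1-\delta')\alpha m\rfloor .$$
The budget is respected. Since $\alpha=O(n^{2/3})$ and $J=o(m)$, the allocation occupies $o(N)$ nodes. The expected accessed base data is
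$$\theta=qK/\alpha=\lambda\big(1-(1+o(1))\delta'\big).$$
By (14),
$$Q(z_*)\,\frac\alpha n\sim(1+\gamma)^{-6}\rho.\tag{15}$$

We show that $\mu_s(x,q)/\mu^*(q)\ge(1-o(1))(1+\gamma)^{-6}\rho$ along every sequence of admissible $q$. Passing to a subsequence, assume that $(\lambda-1)/\delta'\to\kappa\in[-\infty,\infty]$. Put $L=\ln(1/\delta)$, so $\ln\alpha\sim2L$.

*Case $\kappa=-\infty$.* Here $\epsilon=1-\lambda$ satisfies $\epsilon/\delta\to\infty$. The conditions of Claim 7(2) hold, and the ratio is at least $(1-o(1))\rho$.

*Case $-\infty<\kappa<0$.* For every finite $\kappa$ we have $(1-\theta)\sqrt\alpha\to(1-\kappa)z_*$, so Claim 4(1) gives
$$\mu_s(x,q)\ge\big(Q((1-\kappa)z_*)-o(1)\big)\,\alpha/L.\tag{16}$$
For $\kappa<0$, (4) gives $\mu^*(q)=O(\alpha/L)$. The ratio is bounded away from zero, while $\rho\to0$.

*Case $0\le\kappa<\infty$.* Claim 3 with $\nu=1+(\kappa+1)\delta'$ gives $\mu^*(q)\le(1+o(1))\,n/L$. By (16), the ratio is at least $(1-o(1))\,Q(z_*)\alpha/n$. Now use (15).

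*Case $\kappa=\infty$.* Here $\theta-1\sim\lambda-1$. Claim 4(2) and (8) give $\mu_s(x,q)\ge(1-o(1))\,\alpha G(\lambda)$. Claim 3 gives $\mu^*(q)\le(2+o(1))\,nG(\lambda)$, where for $\lambda\ge2$ we use $\lambda\le2G(\lambda)$. The ratio is at least $(1/2-o(1))\,\alpha/n$, which suffices by (15) because $Q(z_*)<1/2$.

Letting $\gamma\to0$ gives $\Pi(N,m)\le(1+o(1))\Pi_0$.

2) *Converse.* Suppose that, along a subsequence, allocations with $|x|\le m$ satisfy $\mu_s(x,q)\ge(1+\gamma)\rho\,\mu^{\rm qu}(q)$ for all admissible $q$. Choose $\kappa<1$ with $(1+\gamma)\kappa^2>1$.

By Claim 8(1) and (14), we eventually have $\beta_0>1-\kappa\delta$. Hence $\beta_1<\kappa\delta$, and Claim 8(2) gives
$$\kappa\delta\ge(1-o(1))\Big(\frac1m+2c\rho\ln\ln\frac1\delta\Big)-o(\delta).$$
The expression in the large parentheses is asymptotic to $\delta$. Indeed, if $\delta\le n^{-1/4}$, then $\ln\ln(1/\delta)\sim\ell$. If $\delta>n^{-1/4}$, then $\rho\ell/\delta=c\ell/(n\delta^3)\to0$, so $1/m\sim\delta$. This contradicts $\kappa<1$ and completes the proof of (a).

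3) *Proof of (b).* It suffices to check sequences along which each of $m$ and $n$ is bounded or tends to infinity.

If both tend to infinity, we use (a). One of the two terms in the parentheses of (13) is at least half of their sum, so $\Pi_0$ is of order $n/m^2+(n\ell^2)^{1/3}$.

If $n$ is bounded, then $1\le\Pi\le n$ by Claim 5.

Finally, let $m$ be fixed and $n\to\infty$. Again $\Pi\le n$. An allocation of finite price has a full copy, and at most $m-1$ units on the other nodes. Choose an admissible $q$ with $\lambda=1+1/(2m)+O(1/n)$. For large $n$, the other nodes have expected accessed data at most $1-1/(3m)$. Claim 1(2) and (4) give $\mu_s(x,q)\le1+F(1/(3m))$. Claim 4(2) gives $\mu^{\rm qu}(q)=\Omega_m(n)$. Thus $\Pi=\Theta_m(n)$. ∎

The two formulas in Sec. II-D follow from (13), according to which term in the parentheses dominates. For example, take $m\sim\sqrt N$. The best quasi-uniform allocation has price $(1+o(1))N^{1/2}$, whereas the price of universality is asymptotic to $(4c)^{1/3}N^{1/6}(\ln\ln N)^{2/3}$. For fixed $m$, on the other hand, replication is already optimal in order.

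The cube-root regime is not caused by extreme values of $q$. The proof of Claim 8 uses values of $\lambda$ far from 1 only to force one full copy, and this affects only the term $1/m$. Therefore, when $m^4\ell/N\to\infty$, the asymptotic price is unchanged even if the designer knows that $mq$ lies in a fixed neighborhood of 1, such as $[0.99,1.01]$.

### D. Universality with Extra Storage

The price in Theorem 2 grows with $n$ because the ladder takes storage away from the base. A small amount of extra storage removes this conflict.

**Theorem 3.** *Consider either access model under scaled exponential service. Let $\xi\to0$ in such a way that $\xi m\to\infty$ and $n\xi^3/\ln\ln(1/\xi)\to\infty$. Then*
$$\Pi_\xi(N,m)\sim\frac{2c\,\ln\ln(1/\xi)}{\xi}.$$

*Proof.* Put $\rho_0=\xi/\big(2c\ln\ln(1/\xi)\big)$ and $\delta=\xi$.

1) *Achievability.* Let $\rho=(1-4\gamma)(1+\gamma)^{-3}\rho_0$, and take the ladder with $W=\rho m$ and $u_0=\gamma\xi$. By (10) and $\xi m\to\infty$, its total size is eventually at most $(1-4\gamma)\xi m$. Add a base with
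$$\alpha=\lfloor n/2\rfloor,\qquad K=\lfloor(1+4\gamma\xi)\alpha m\rfloor .$$
The total size is at most $(1+\xi)m$, and eventually $K+J\le N$ and $\theta=qK/\alpha\ge(1+3\gamma\xi)\lambda$.

If $\lambda\le1-\gamma\xi$, Claim 7(2) applies and gives $\mu_s(x,q)\ge(1-o(1))\rho\,\mu^*(q)$.

If $\lambda>1-\gamma\xi$, then $\theta\ge\max\{\lambda,1+\gamma\xi\}$. Treating $\lambda\le2$ and $\lambda>2$ separately, we get
$$G(\theta)\ge\frac{\lambda}{2\ln(2/(\gamma\xi))}.$$
By Claim 4(2) and the bound $\mu^*(q)\le\lambda n$, the ratio $\mu_s/\mu^*$ is $\Omega(1/\ln(1/\xi))$. This eventually exceeds $\rho$.

Letting $\gamma\to0$ gives $\Pi_\xi\le(1+o(1))/\rho_0$.

2) *Converse.* Suppose that, along a subsequence, allocations with $|x|\le(1+\xi)m$ satisfy $\mu_s(x,q)\ge(1+\gamma)\rho_0\,\mu^{\rm qu}(q)$ for all admissible $q$. Our assumptions give $\xi\ge n^{-1/3}$ eventually, and $n\xi^2\rho_0\to\infty$.

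Claim 8(1) with $\kappa=\gamma/2$ therefore forces $\beta_0>1-\gamma\xi/2$. Hence $\beta_1<(1+\gamma/2)\xi$. But Claim 8(2) gives $\beta_1\ge(1+\gamma-o(1))\xi$, a contradiction. ∎

Theorems 2 and 3 are asymptotic, and the terms in $\ln\ln$ become dominant only very slowly. They should be read as scaling laws rather than as numerical estimates for small systems. They show that when $m$ and $N/m$ are large, unequal chunk sizes reduce the loss from an unknown access parameter by an unbounded factor.
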